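\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}

\title{Spectral Information Growth in Nonlinear Bayesian Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear Gaussian experiment, a regularly varying spectral counting function fixes the growth of parameter--data mutual information, constant included. We extend this law to nonlinear infinite-dimensional experiments. The relevant spectrum is that of the derivative of the forward map, and its counting function is averaged over the prior. One derivative suffices, in a sense expressed through entropy numbers, and the map need not be injective. The law follows from a linearization theorem that also covers non-Gaussian series priors and replaces regular variation by a weaker growth condition, which we show is necessary. For Gaussian priors we obtain a converse, exact Bayes risk constants, an almost sure version and a polynomial remainder. The constant is computed for Darcy flow with a lognormal coefficient.
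\end{abstract}

\section{Introduction}

The expected information supplied by an experiment is the mutual information $I(\theta;Y)$ between parameter and data \citep{lindley}. It grows like $(d/2)\log n$ in a regular $d$-dimensional model \citep{clarke}, and \citet{banerjee} uses this benchmark to define the effective dimension $d_{\rm eff}(n)=2I(\theta;Y)/\log n$. The main theorem of that paper concerns the linear Gaussian sequence model with signal-to-noise eigenvalues $a_j$. If $N(t)=\#\{j:a_j\ge t\}\sim Ct^{-\alpha}L(1/t)$ as $t\downarrow0$, with $0<\alpha<1$ and $L$ slowly varying, then
\begin{equation}\label{eq:law}
2I(\theta;Y)\sim C\pi\csc(\pi\alpha)\,n^\alpha L(n).
\end{equation}
The proof starts from the identity $2I(\theta;Y)=\sum_j\log(1+na_j)$, which depends on linearity and Gaussianity; see also \citet{alexanderian}.

Many inverse problems instead have the form $Y=G(\theta)+n^{-1/2}\varepsilon$ with $G$ nonlinear, for instance the map from the coefficient of a differential equation to its solution. No determinant identity is then available, and the posterior can be multimodal. Computational work on experimental design commonly linearizes $G$ and averages the resulting Gaussian formula \citep{wu}. Laplace's method justifies this step in fixed dimension \citep{long}, but here the number of resolved directions grows like a power of $n$. The survey of \citet{huan} discusses the lack of a full treatment of the nonlinear infinite-dimensional criterion.

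Existing nonparametric theory answers related questions. \citet{haussler} bound mutual information through metric entropy, which gives orders of growth. Contraction theory for nonlinear inverse problems also gives rates without exact constants \citep{nickl}. Efroimovich's inequality and its extensions bound information from above using the prior average of the Fisher information \citep{aras}. In linear Gaussian process regression, \citet{jin} obtain leading-order asymptotics for the marginal likelihood, and \citet{janz} determine maximal information gain up to constant factors. The closest precedent we know for an exact constant that survives a nonlinear transformation is the work of \citet{dereich} on coding scalar diffusions, which reduces the problem to Brownian motion at negligible coding cost. Our argument follows that strategy, with the derivative of a general forward map providing the reduction.

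\subsection*{Contributions}

Theorem~\ref{thm:main} shows that the information in a nonlinear experiment equals, to leading order, the prior average of the information in its linearizations. The prior may be any series with independent coefficients that meets the stated moment and growth conditions. No identifiability, stability estimate or second derivative is assumed.

For Gaussian priors, Theorem~\ref{thm:counting} proves that \eqref{eq:law} holds if and only if the mean counting function of the derivative has the stated asymptotics. The theorem of \citet{banerjee} is one implication of the linear case. Theorem~\ref{thm:necessary} identifies exactly the Gaussian priors on Hilbert space for which linearization is valid for all Lipschitz $C^1$ maps. Under polynomial decay, Theorems~\ref{thm:path} and~\ref{thm:rate} give an almost sure law and a polynomial remainder. Corollary~\ref{cor:darcy} evaluates the constant for Darcy flow.

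\subsection*{Organization}

Section~\ref{sec:setup} introduces the experiment and the comparison tools. Section~\ref{sec:main} proves the linearization theorem and the spectral law. Section~\ref{sec:poly} treats polynomial decay, Section~\ref{sec:examples} inverse problems on the torus, and Section~\ref{sec:series} non-Gaussian priors. Section~\ref{sec:open} lists remaining questions.

\subsection*{Notation}

Logarithms are natural, $H(\cdot)$ is discrete entropy, and $B(x,\delta)$ is an open ball. The singular values of a compact Hilbert space operator $S$ are $s_1(S)\ge s_2(S)\ge\cdots$. The letter $K$ denotes a finite constant that may change between occurrences. The information level $n$ is real except in almost sure statements, where it runs through the integers.

\section{Nonlinear experiments and their linearizations}\label{sec:setup}

\subsection{The experiment}

Let $\B$ be a separable real Banach space. The prior $\Pi$ is the law of
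\[
\theta=\sum_{j\ge1}\xi_j\psi_j,
\]
where $\psi_j\in\B$, the $\xi_j$ are independent with mean zero and variance one, and the series converges in $L^4$. Normal coefficients give every centered Gaussian prior on $\B$. The formula $Th=\sum_jh_j\psi_j=\E(\theta\sum_jh_j\xi_j)$ defines a bounded operator $T:\ell^2\to\B$. We observe
\[
Y=G(\theta)+n^{-1/2}\varepsilon,\qquad G:\B\to\ell^2,
\]
where $\varepsilon$ is a sequence of independent standard normal variables, independent of $\xi$. Choosing a basis allows any separable Hilbert space as the range of $G$.

For an $\ell^2$-valued function $V$ of $\xi$, put $\I_V(n)=I(\xi;V+n^{-1/2}\varepsilon)$, so that $I(\theta;Y)=\I_{G(\theta)}(n)$. For a fixed $x\in\B$, define
\[
\lambda_n(x)=2\,\I_{G'(x)\theta}(n),\qquad
a_j(x)=s_j\{G'(x)T\}^2,\qquad
N_x(t)=\#\{j:a_j(x)\ge t\}.
\]
Thus $\lambda_n(x)$ is twice the information in the experiment linearized at $x$. The random variable $\lambda_n(\theta)$ is this deterministic function evaluated at $\theta$. For a Gaussian prior,
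\begin{equation}\label{eq:logdet}
\lambda_n(x)=\sum_j\log\{1+na_j(x)\}=\int_0^\infty\frac{N_x(t/n)}{1+t}\,dt.
\end{equation}
The \emph{mean counting function} is $N(t)=\E N_\theta(t)$.

\subsection{Smoothing order}

For a map $F$ from a subset $O$ of one Banach space into another, and an integer $m\ge0$, let $\epsilon_m(F;O)$ be the infimum of all $\epsilon>0$ with the following property: for every bounded $W\subset O$, the image $F(W)$ can be covered by $2^m$ sets of diameter at most $\epsilon\operatorname{diam}(W)$. For $u\ge0$ set
\[
\|F\|_{u,O}=\sup_{m\ge0}(m+1)^u\epsilon_m(F;O).
\]
This dominates the Lipschitz constant $\epsilon_0(F;O)$ and equals it when $u=0$. For a linear operator $S$, scaling shows that the value is the same on all nonempty open sets, and we write $\|S\|_u$. It is finite exactly when the usual entropy numbers of $S$ are $O(m^{-u})$.

\begin{definition}[Smoothing order]
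A map $F$ is \emph{differentiable with smoothing order $u$} if at each $x$ there is a linear operator $F'(x)$ such that
\[
\|F'(x)\|_u<\infty,\qquad \lim_{\delta\downarrow0}\|F-F'(x)\|_{u,B(x,\delta)}=0.
\]
\end{definition}

The following rules are those of linear entropy numbers \citep{carl}. Similar coverings of nonlinear images are used in the theory of attractors \citep{efendiev}.

\begin{proposition}[Calculus of smoothing orders]\label{prop:calculus}
\leavevmode
\begin{enumerate}
\item[(i)] $\|F_1+F_2\|_{u,O}\le2^u(\|F_1\|_{u,O}+\|F_2\|_{u,O})$. If $F_1(O)\subset O'$, then
\[
\|F_2\circ F_1\|_{u_1+u_2,O}\le2^{u_1+u_2}\|F_2\|_{u_2,O'}\|F_1\|_{u_1,O}.
\]
\item[(ii)] If $F$ is differentiable with smoothing order $u$, $O$ is open and $x\in O$, then $\|F'(x)\|_u\le2^u\|F\|_{u,O}$.
\item[(iii)] Every continuously Fr\'echet differentiable map has smoothing order $0$, and smoothing orders add under composition.
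\end{enumerate}
\end{proposition}

\begin{proof}
Adding the members of two covers gives $\epsilon_{2k}(F_1+F_2)\le\epsilon_k(F_1)+\epsilon_k(F_2)$. Covering $F_1(W)$ by subsets of itself, and then covering the image of each piece, gives $\epsilon_{2k}(F_2\circ F_1)\le\epsilon_k(F_2)\epsilon_k(F_1)$. Take $k=\lfloor m/2\rfloor$ to obtain (i). For (ii), apply (i) to $F'(x)=F-\{F-F'(x)\}$ on $B(x,\delta)$ and let $\delta\downarrow0$. The first part of (iii) is the mean value inequality. For the second, put $A_1=F_1'(x)$ and $A_2=F_2'(F_1(x))$, and apply (i) on small balls to
\[
F_2\circ F_1-A_2A_1=(F_2-A_2)\circ F_1+A_2\circ(F_1-A_1).\qedhere
\]
\end{proof}

In particular, any finite composition of $C^1$ maps and linear operators with entropy numbers $O(m^{-u_i})$ has smoothing order $\sum_iu_i$.

\subsection{The information scale}

The prior enters through its distortion--rate function. Define
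\[
q_m=\inf\bigl\{(\E\|\theta-\hat\theta\|^4)^{1/4}:I(\theta;\hat\theta)\le m\bigr\},
\qquad
\varphi(n)=\inf_{m=1,2,\ldots}\{m+nq_m^2m^{-2u}\}.
\]
The function $\varphi$ is positive, concave and nondecreasing. Our assumptions are the following.

\begin{enumerate}
\item[(A1)] $G$ is differentiable with smoothing order $u\ge0$.
\item[(A2)] $\E\,\Gamma(\|\theta\|+1)^4<\infty$, where $\Gamma(t)=\|G\|_{u,B(0,t)}$.
\item[(A3)] $\varphi(n)=O\{\rho(n)\}$ for a positive nondecreasing function $\rho$ satisfying
\begin{equation}\label{eq:PI}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\frac{\rho(\eta n)}{\rho(n)}=0.
\end{equation}
\end{enumerate}

Condition \eqref{eq:PI} is known as positive increase. It holds for every function comparable to a regularly varying function of positive index. It implies $\rho(\eta n)\le\rho(n)/2$ for some $\eta<1$ and all large $n$, and hence $\log n=o\{\rho(n)\}$.

For a sequence prior the scale is easily bounded. Let $\B=\ell^2$ and $\theta_j=\sqrt{b_j}\,\xi_j$, with $\sum_jb_j<\infty$ and $\sup_j\E\xi_j^4<\infty$. Put $\Lambda(s)=\sum_j\log(1+sb_j)$ and
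\[
\hat\theta_j=\frac{sb_j}{1+sb_j}(\theta_j+s^{-1/2}\varepsilon_j).
\]
The Gaussian capacity bound gives $I(\theta;\hat\theta)\le\Lambda(s)/2$. The squared $L^4$ norm of $\theta_j-\hat\theta_j$ is at most $Kb_j/(1+sb_j)$. By Minkowski's inequality,
\begin{equation}\label{eq:hilbert}
q_m^2\le K\Lambda(s)/s\qquad\text{whenever }m\ge\Lambda(s)/2.
\end{equation}
Thus $\varphi=O(\Lambda)$. If $b_j=O(j^{-2\tau})$ with $\tau>1/2$, then \eqref{eq:hilbert} gives $q_m=O(m^{1/2-\tau})$ and $\varphi(n)=O(n^{1/(2\tau+2u)})$.

\subsection{Structural properties}

Suppose $\E\|V\|^2<\infty$, and let $\mmse_V(s)=\E\|V-\E(V\mid V+s^{-1/2}\varepsilon)\|^2$. The I--MMSE identity of \citet{guo} states that
\begin{equation}\label{eq:immse}
2\I_V(n)=\int_0^n\mmse_V(s)\,ds.
\end{equation}
It passes from finite dimension to $\ell^2$ by truncating coordinates and using martingale and dominated convergence. The integrand is nonincreasing, so $\I_V(cn)\le c\,\I_V(n)$ for $c\ge1$. If $V$ lies in a fixed subspace of dimension $p$, the capacity bound gives
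\begin{equation}\label{eq:finite}
2\I_V(n)\le p\log(1+n\E\|V\|^2).
\end{equation}

\begin{lemma}[Triangle inequality]\label{lem:triangle}
For square-integrable $V$ and $W$,
\[
\bigl|\sqrt{\I_{V+W}(n)}-\sqrt{\I_V(n)}\bigr|\le\sqrt{\I_W(n)}.
\]
\end{lemma}

\begin{proof}
Let $c,c'>1$ satisfy $1/c+1/c'=1$. With independent noise sequences, put
\begin{equation}\label{eq:split}
Y_1=V+(cn)^{-1/2}\varepsilon^{(1)},\qquad Y_2=W+(c'n)^{-1/2}\varepsilon^{(2)}.
\end{equation}
Then $Y_1+Y_2$ is an observation of $V+W$ at level $n$. Data processing and conditional independence given $\xi$ yield
\[
\I_{V+W}(n)\le\I_V(cn)+\I_W(c'n)\le c\,\I_V(n)+c'\,\I_W(n).
\]
The infimum over $c$ is $\{\sqrt{\I_V(n)}+\sqrt{\I_W(n)}\}^2$. Apply the same bound to $V=(V+W)-W$.
\end{proof}

\begin{lemma}[Information in a small remainder]\label{lem:small}
Let $J$ be a countably valued function of $\xi$. For each of its values $i$, let $O_i\subset\B$ be open and let $R_i:O_i\to\ell^2$ satisfy $\|R_i\|_{u,O_i}\le\gamma_i$. If $\theta\in O_J$ almost surely and $\E\gamma_J^4\le\eta^4$, then $V=R_J(\theta)$ satisfies
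\[
\I_V(n)\le H(J)+32\,\varphi(\eta^2n).
\]
In particular, for a fixed linear operator $A$,
\begin{equation}\label{eq:linear}
\I_{A\theta}(n)\le32\,\varphi(\|A\|_u^2n).
\end{equation}
\end{lemma}

\begin{proof}
Fix $m\ge1$ and $q>q_m$. Generate $\hat\theta$ from $\theta$, using independent randomness, so that $I(\theta;\hat\theta)\le m$ and $\E\|\theta-\hat\theta\|^4\le q^4$. By separability we may take $\hat\theta$ countably valued. Put $D=1+\lfloor\|\theta-\hat\theta\|/q\rfloor$. Its $L^4$ norm is at most $2$, and comparison with the probabilities $2^{-k}$ gives $H(D)\le(\log2)\E D\le2\log2$.

Given $(\hat\theta,D,J)$, the parameter lies in $O_J\cap B(\hat\theta,Dq)$, a set of diameter at most $2Dq$. For each of the countably many values of this triple, cover the image of that set under $R_J$ by $2^m$ closed sets of diameter at most $4\gamma_Jm^{-u}Dq$. Let $M$ index the first one containing $V$, and put $U=(\hat\theta,D,J,M)$. Then
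\[
I(\xi;U)\le m+2\log2+H(J)+m\log2\le H(J)+4m.
\]
Choose a point $\hat V=\hat V(U)$ in the selected set. Comparing the observation law with noise centered at $\hat V$, and using Cauchy--Schwarz, gives
\[
I(\xi;V+n^{-1/2}\varepsilon\mid U)\le\frac n2\E\|V-\hat V\|^2
\le8nq^2m^{-2u}\E(\gamma_J^2D^2)\le32n\eta^2q^2m^{-2u}.
\]
By the chain rule, $\I_V(n)$ is at most the sum of these two bounds. Let $q\downarrow q_m$ and minimize over $m$.
\end{proof}

Under (A1) and (A2), $G(\theta)$ is square integrable, since $\|G(\theta)-G(0)\|\le\Gamma(\|\theta\|+1)\|\theta\|$. Proposition~\ref{prop:calculus}(ii), \eqref{eq:linear} and concavity also give
\begin{equation}\label{eq:order}
\lambda_n(\theta)\le64\,\varphi\{4^u\Gamma(\|\theta\|+1)^2n\},\qquad \E\lambda_n(\theta)=O\{\varphi(n)\}.
\end{equation}

\begin{lemma}[Piecewise linear approximation]\label{lem:piecewise}
Assume (A1) and (A2). Suppose the hypotheses of Lemma~\ref{lem:small} hold with $R_i=G-A_i$, where the $A_i$ belong to a finite set of linear operators with $\|A_i\|_u<\infty$. Put $A=A_J$ and $\overline\I(n)=\sum_i\Pr(J=i)\,\I_{A_i\theta}(n)$. Then
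\begin{align*}
\bigl|\sqrt{I(\theta;Y)}-\sqrt{\I_{A\theta}(n)}\bigr|^2&\le H(J)+32\,\varphi(\eta^2n),\\
\bigl|\sqrt{\E\lambda_n(\theta)/2}-\sqrt{\overline\I(n)}\bigr|^2&\le32\,\varphi(4^u\eta^2n).
\end{align*}
\end{lemma}

\begin{proof}
The first bound combines Lemmas~\ref{lem:triangle} and~\ref{lem:small}. For $x\in O_i$, Proposition~\ref{prop:calculus}(ii) gives $\|G'(x)-A_i\|_u\le2^u\gamma_i$. Hence
\[
\bigl|\sqrt{\lambda_n(x)/2}-\sqrt{\I_{A_i\theta}(n)}\bigr|^2\le32\,\varphi(4^u\gamma_i^2n).
\]
Average over $(x,i)$ distributed as $(\theta,J)$. Minkowski's inequality on the left and Jensen's inequality on the right give the second bound.
\end{proof}

\section{Information growth beyond linear models}\label{sec:main}

\subsection{The linearization theorem}

\begin{theorem}[Linearization of information]\label{thm:main}
Under (A1)--(A3),
\[
2I(\theta;Y)=\E\lambda_n(\theta)+o\{\rho(n)\}.
\]
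In particular, for a Gaussian prior,
\[
2I(\theta;Y)=\int_0^\infty\frac{N(t/n)}{1+t}\,dt+o\{\rho(n)\}.
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$. We first construct a piecewise linear approximation whose slope depends on finitely many coefficients. By (A1) and separability, $\B$ is covered by open balls $B_1,B_2,\ldots$ with centers $x_i$ such that $\|G-G'(x_i)\|_{u,B_i}\le\eta/2$. Put $S_i=G'(x_i)$, $S_0=0$ and $\nu=1+\lfloor\|\theta\|\rfloor$. By (A2), we can choose $p$ with
\[
\E\bigl[\Gamma(\nu)^4\,\mathbf 1\{\theta\notin B_1\cup\cdots\cup B_p\}\bigr]\le\eta^4/4.
\]
Let $J_\infty$ be the least $i\le p$ with $\theta\in B_i$, and let $J_\infty=0$ if there is none. Let $J_k$ be a most probable value of $J_\infty$ given $\xi_1,\ldots,\xi_k$. Martingale convergence gives $\Pr(J_k\ne J_\infty)\to0$.

Set $A=S_{J_k}$ and $J=(J_\infty,J_k,\nu)$. The entropy of $J$ is finite because $\E\nu<\infty$. In each case below, $O$ contains $\theta$ and $\|G-A\|_{u,O}\le\gamma$:
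\[
(O,\gamma)=
\begin{cases}
(B_{J_\infty},\ \eta/2),&J_k=J_\infty\ne0,\\
(B(0,\nu),\ \Gamma(\nu)),&J_k=J_\infty=0,\\
\bigl(B(0,\nu),\ 2^u\{\Gamma(\nu)+\max_{i\le p}\|S_i\|_u\}\bigr),&J_k\ne J_\infty.
\end{cases}
\]
The contribution of the third case to $\E\gamma^4$ tends to zero as $k\to\infty$. Fix $k$ with $\E\gamma^4\le\eta^4$, so that Lemma~\ref{lem:piecewise} applies. None of these choices depends on $n$.

We next compare $\I_{A\theta}$ with $\overline\I$. Write $\theta=\theta'+\theta''$, where $\theta'=\sum_{j\le k}\xi_j\psi_j$. Since $J_k$ is independent of $\theta''$, the chain rule gives
\[
0\le\I_{A\theta''}(n)-\sum_{i=0}^p\Pr(J_k=i)\,\I_{S_i\theta''}(n)\le\log(p+1).
\]
The vectors $A\theta'$ and $S_i\theta'$ lie in a fixed finite-dimensional space, so their information is $O(\log n)$ by \eqref{eq:finite}. Lemma~\ref{lem:triangle} and Minkowski's inequality therefore allow us to replace $\theta''$ by $\theta$, giving
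\[
\bigl|\sqrt{\I_{A\theta}(n)}-\sqrt{\overline\I(n)}\bigr|=O(\sqrt{\log n}).
\]
Combining this with Lemma~\ref{lem:piecewise} and $\log n=o\{\rho(n)\}$, we obtain
\[
\limsup_{n\to\infty}\frac{\bigl|\sqrt{2I(\theta;Y)}-\sqrt{\E\lambda_n(\theta)}\bigr|^2}{\rho(n)}
\le K\limsup_{n\to\infty}\frac{\rho(4^u\eta^2n)}{\rho(n)},
\]
with $K$ independent of $\eta$. The right side vanishes as $\eta\downarrow0$. Since $\E\lambda_n(\theta)=O\{\rho(n)\}$ by \eqref{eq:order}, the first assertion follows. The second follows from \eqref{eq:logdet}.
\end{proof}

The proof never estimates $\theta$ from the data. Revealing which ball contains $\theta$ costs a bounded amount of information, and this is why injectivity plays no role.

\subsection{The spectral law and its converse}

\begin{theorem}[Nonlinear spectral counting]\label{thm:counting}
Let the prior be Gaussian and assume (A1) and (A2). Suppose $\varphi(n)=O\{n^\alpha L(n)\}$, where $0<\alpha<1$ and $L$ is slowly varying. For $C>0$, the following are equivalent:
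\begin{enumerate}
\item[(i)] $N(t)\sim Ct^{-\alpha}L(1/t)$ as $t\downarrow0$;
\item[(ii)] $2I(\theta;Y)\sim C\pi\csc(\pi\alpha)\,n^\alpha L(n)$;
\item[(iii)] $\E\|G(\theta)-\E\{G(\theta)\mid Y\}\|^2\sim C\alpha\pi\csc(\pi\alpha)\,n^{\alpha-1}L(n)$.
\end{enumerate}
In that case $d_{\rm eff}(n)\sim C\pi\csc(\pi\alpha)\,n^\alpha L(n)/\log n$.
\end{theorem}

\begin{proof}
Put $U(y)=N(1/y)$. Then $\E\lambda_n(\theta)=\int_0^nf(s)\,ds$, where
\[
f(s)=\E\sum_j\frac{a_j(\theta)}{1+sa_j(\theta)}=\int_0^\infty\frac{dU(y)}{s+y}.
\]
Karamata's theorem for Stieltjes transforms \citep[Theorem~1.7.4]{bingham} says that $U(y)\sim Cy^\alpha L(y)$ if and only if $f(s)\sim C\alpha\pi\csc(\pi\alpha)s^{\alpha-1}L(s)$. For a nonincreasing $g\ge0$ that is integrable near zero, $\int_0^ng\sim cn^\alpha L(n)$ if and only if $g(n)\sim c\alpha n^{\alpha-1}L(n)$ \citep[Proposition~1.5.8 and Theorem~1.7.2]{bingham}.

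Taking $g=f$ shows that (i) is equivalent to $\E\lambda_n(\theta)\sim C\pi\csc(\pi\alpha)n^\alpha L(n)$. This is equivalent to (ii) by Theorem~\ref{thm:main}, applied with a nondecreasing $\rho(n)\sim n^\alpha L(n)$. Taking $g=\mmse_{G(\theta)}$ and using \eqref{eq:immse} shows that (ii) and (iii) are equivalent.
\end{proof}

To recover the theorem of \citet{banerjee}, take $\B=\ell^2$, $\theta_j\sim N(0,a_j)$ and $G$ the identity. Under (i), the bound on $\varphi$ follows from \eqref{eq:hilbert} and the Stieltjes argument above. For the same prior, Theorem~\ref{thm:counting} covers every Lipschitz $C^1$ map. A positive smoothing order extends it to maps that lower the growth exponent.

\subsection{Necessity of positive increase}

Theorem~\ref{thm:main} requires no regular variation. The growth condition that replaces it is the exact one in the Hilbert space setting.

\begin{theorem}[Priors that permit linearization]\label{thm:necessary}
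Let $\theta_j\sim N(0,b_j)$ be independent, with all $b_j>0$ and $\sum_jb_j<\infty$. Put $\Lambda(n)=\sum_j\log(1+nb_j)$. The relation
\[
2I(\theta;Y)=\E\lambda_n(\theta)+o\{\Lambda(n)\}
\]
holds for every Lipschitz $C^1$ map $G:\ell^2\to\ell^2$ if and only if $\Lambda$ satisfies \eqref{eq:PI}.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:hilbert} and Theorem~\ref{thm:main} with $u=0$.

If \eqref{eq:PI} fails, there is $\delta>0$ with $\limsup_n\Lambda(\eta n)/\Lambda(n)>\delta$ for every $\eta>0$. Choose $n_i\uparrow\infty$ and $0=j_0<j_1<\cdots$ such that
\[
\sum_{j\le j_i}\log(1+n_ib_j/i^2)\ge\delta\Lambda(n_i),
\]
and put $\eta_j=1/i$ for $j_{i-1}<j\le j_i$. Since there are infinitely many positive $b_j$, we have $\log n=o\{\Lambda(n)\}$. We can therefore choose $\omega_j\ge2^j$ so large that $\log(1+n/\omega_j^2)\le2^{-j}\Lambda(n)$ for all $n\ge1$. Define
\[
G(x)=\Bigl(\frac{\eta_j}{\omega_j}\cos(\omega_jx_j),\ \frac{\eta_j}{\omega_j}\sin(\omega_jx_j)\Bigr)_{j\ge1}.
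\]
This map is $1$-Lipschitz. Its derivative is block diagonal, with continuous blocks of norm $\eta_j\to0$, and so is continuous in operator norm. For every $x$,
\[
\lambda_{n_i}(x)=\sum_j\log(1+n_i\eta_j^2b_j)\ge\delta\Lambda(n_i).
\]
On the other hand, the observed blocks are independent given $\xi$, so \eqref{eq:finite} gives $I(\theta;Y)\le\sum_j\log(1+n/\omega_j^2)$. This is $o\{\Lambda(n)\}$ by dominated convergence.
\end{proof}

Taking $\eta_j=1$ in the same construction gives, for any $(b_j)$, a Lipschitz and G\^ateaux differentiable map with $\lambda_n=\Lambda(n)$ and $I(\theta;Y)=o\{\Lambda(n)\}$. Hence (A1) cannot be weakened to the existence of a bounded G\^ateaux derivative.

\section{Polynomial spectral decay}\label{sec:poly}

Throughout this section the prior is Gaussian, (A1) holds, and
\begin{equation}\label{eq:poly}
\|T\|_\tau<\infty\quad\text{for some }\tau>\tfrac12,\qquad \alpha=\frac1{2(\tau+u)}.
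\end{equation}
The first lemma is a standard link between small balls and quantization; compare \citet{dfms}.

\begin{lemma}[Gaussian codebooks]\label{lem:code}
For each $m\ge1$ there is a set $\mathcal C_m\subset\B$ of at most $2^m$ points, containing zero, such that $\Delta_m=m^{\tau-1/2}\operatorname{dist}(\theta,\mathcal C_m)$ satisfies
\[
\Pr(\Delta_m>K)\le e^{-m},\qquad \E\Delta_m^8\le K.
\]
Consequently $\varphi(n)\le K(1+n^\alpha)$ for all $n\ge0$.
\end{lemma}

\begin{proof}
By \citet[Theorem~1.2]{li}, entropy numbers $O(m^{-\tau})$ imply that $\mathcal A=B(0,Km^{1/2-\tau})$ has prior mass at least $e^{-m}$. Let $\mathcal K$ be the image under $T$ of the closed unit ball. The inequality of \citet{borell} states that $\Pi(\mathcal A+t\mathcal K)\ge\Phi[\Phi^{-1}\{\Pi(\mathcal A)\}+t]$, where $\Phi$ is the normal distribution function. For $t=2\sqrt{2m}$ the right side is at least $1-e^{-m}$.

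Cover $t\mathcal K$ by $2^m$ sets of diameter $O(m^{1/2-\tau})$ and choose a point from each, including zero. This proves the tail bound. The moment bound follows from it by Cauchy--Schwarz, since $\operatorname{dist}(\theta,\mathcal C_m)\le\|\theta\|$. Thus $q_m=O(m^{1/2-\tau})$, and we take $m=1+\lfloor n^\alpha\rfloor$ in the definition of $\varphi$.
\end{proof}

\subsection{Information in a single data set}

For an observation $Z=V+n^{-1/2}\varepsilon$, write $\imath_V(n)=\log(dP_{Z\mid\xi}/dP_Z)(Z)$ for the information density. The two laws are equivalent by the Cameron--Martin theorem. Put $\imath_n=\imath_{G(\theta)}(n)$. This is the log ratio of the likelihood at the true parameter to the marginal likelihood. The next result is an infinite-dimensional counterpart of the leading term in the expansion of \citet{clarke}.

\begin{theorem}[Almost sure information growth]\label{thm:path}
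Almost surely,
\[
2\imath_n=\sum_j\log\{1+na_j(\theta)\}+o(n^\alpha).
\]
If (A2) holds, the remainder is also $o(n^\alpha)$ in $L^1$. If in addition $t^\alpha N_\theta(t)\to C(\theta)$ almost surely as $t\downarrow0$, then
\[
2n^{-\alpha}\,\KL\{\Pi(\cdot\mid Y)\,\|\,\Pi\}\longrightarrow\pi\csc(\pi\alpha)\,C(\theta)\qquad\text{in }L^1.
\]
\end{theorem}

\begin{proof}
We use three tail estimates. First, in the coupling \eqref{eq:split}, the variable $\exp\{\imath_{V+W}(n)-\imath_V(cn)-\imath_W(c'n)\}$ has mean one. Indeed, the last two terms change the law to one under which $\xi,Y_1,Y_2$ are independent, and the remaining density integrates to one over $\xi$. By Markov's inequality,
\begin{equation}\label{eq:pathsplit}
\Pr\{\imath_{V+W}(n)>\imath_V(cn)+\imath_W(c'n)+t\}\le e^{-t}.
\end{equation}

Second, fix $x$ and write $A=G'(x)$ and $a_j=a_j(x)$. In singular coordinates,
\[
\imath_{A\theta}(n)-\tfrac12\lambda_n(x)=\frac12\sum_j\Bigl\{\frac{(\sqrt{na_j}\,\zeta_j+\varepsilon_j)^2}{1+na_j}-\varepsilon_j^2\Bigr\},
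\]
with independent standard normal $\zeta_j,\varepsilon_j$. The moment generating function is $\prod_j\{1-s^2na_j/(1+na_j)\}^{-1/2}$. Hence
\begin{equation}\label{eq:mgf}
\log\E\exp\bigl[s\{\imath_{A\theta}(n)-\tfrac12\lambda_n(x)\}\bigr]\le s^2\lambda_n(x),\qquad|s|\le\tfrac12.
\end{equation}
By \eqref{eq:linear}, $\lambda_n(x)=O(n^\alpha)$. Taking $s=\pm n^{-\alpha/2}$ shows that a deviation larger than $n^{3\alpha/4}$ has probability $O\{\exp(-n^{\alpha/4})\}$.

Third, fix $0<\eta\le1/2$ and a ball $O$ centered at $x$ on which $R=G-A$ satisfies $\|R\|_{u,O}\le\eta$. For a level $s>0$ put $m=\lceil(\eta^2s)^\alpha\rceil$. Intersect the balls around $\mathcal C_m$ from Lemma~\ref{lem:code} with $O$, and cover their images under $R$. This gives at most $4^m$ points of $\ell^2$. On $\{\theta\in O\}$, outside an event of probability $e^{-m}$, the distance $\delta$ from $R(\theta)$ to the nearest of them satisfies
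\[
s\delta^2\le Ks\eta^2m^{1-1/\alpha}\le Km.
\]
Let $Z=R(\theta)+s^{-1/2}\varepsilon$, and let $Q$ be the uniform mixture of the noise laws centered at these points. Retaining only the nearest point gives
\[
\log\frac{dP_{Z\mid\xi}}{dQ}(Z)\le m\log4+\tfrac12s\delta^2+\sqrt s\,\delta\,\zeta,
\]
where $\zeta$ is standard normal given $\xi$. Also $\Pr\{(dQ/dP_Z)(Z)>e^m\}\le e^{-m}$ and $\Pr(\zeta>\sqrt{2m})\le e^{-m}$. The same argument applies to $-R$, so
\begin{equation}\label{eq:pathsmall}
\Pr\{\theta\in O,\ \imath_{\pm R(\theta)}(s)>Km\}\le3e^{-m},
\end{equation}
with $K$ independent of $x$, $\eta$ and $s$.

Now take $c'=1/\eta$, $c=1/(1-\eta)$ and $t=2\log n$. Apply \eqref{eq:pathsplit} to $G=A+R$ at level $n$, and to $A=G-R$ at level $n/c$. Use \eqref{eq:mgf}, \eqref{eq:pathsmall}, and the inequalities $\lambda_{cn}\le c\lambda_n$ and $\lambda_{n/c}\ge\lambda_n/c$. They show that on $\{\theta\in O\}$,
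\[
|2\imath_n-\lambda_n(x)|\le2\eta\lambda_n(x)+K(\eta n)^\alpha+o(n^\alpha),
\]
except on events with summable probabilities. These events involve only $(\theta,\imath_n)$, so the Borel--Cantelli lemma applies however the noises at different levels are coupled. On the same ball, Lemma~\ref{lem:triangle}, Proposition~\ref{prop:calculus}(ii) and \eqref{eq:linear} give $|\sqrt{\lambda_n(\theta)}-\sqrt{\lambda_n(x)}|^2\le K(1+\eta^{2\alpha}n^\alpha)$. Therefore, almost surely on $\{\theta\in O\}$,
\[
\limsup_nn^{-\alpha}|2\imath_n-\lambda_n(\theta)|\le K\eta^\alpha\bigl\{1+\limsup_nn^{-\alpha}\lambda_n(\theta)\bigr\}.
\]
The last limit superior is finite by \eqref{eq:linear}. Countably many such balls cover $\B$. Letting $\eta\downarrow0$ along a sequence proves the first assertion.

Assume (A2), and put $X_n=n^{-\alpha}\{2\imath_n-\lambda_n(\theta)\}$. Since $\E e^{-\imath_n}=1$, the negative part of $\imath_n$ has mean at most one. By \eqref{eq:order}, $\sup_{n\ge1}n^{-\alpha}\lambda_n(\theta)$ is integrable. Hence the negative part of $X_n$ tends to zero in $L^1$. Theorem~\ref{thm:main} gives $\E X_n\to0$, so $\E|X_n|\to0$.

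For the last assertion, any Hilbert space operator $S$ satisfies $s_j(S)\le4\epsilon_j(S)$, by comparing volumes in the span of its first $j$ singular vectors. Proposition~\ref{prop:calculus}(i) therefore gives, for every linear $A$,
\begin{equation}\label{eq:singular}
s_j(AT)\le K\|A\|_u\,j^{-1/(2\alpha)}.
\end{equation}
Thus $t^\alpha N_x(t)\le K\|G'(x)\|_u^{2\alpha}$ for all $t>0$. Dominated convergence in \eqref{eq:logdet} now shows that $2n^{-\alpha}\imath_n$ converges in $L^1$ to
\[
X=C(\theta)\int_0^\infty\frac{t^{-\alpha}}{1+t}\,dt=\pi\csc(\pi\alpha)C(\theta).
\]
Since $\E(\imath_n\mid\xi)$ is a function of $G(\theta)$, so is $X$, up to a null set. We may therefore approximate $X$ in $L^1$ by bounded continuous functions of finitely many coordinates of $G(\theta)$. Evaluating these functions at $Y$ shows that $\E(X\mid Y)\to X$ in $L^1$. Finally, $\KL\{\Pi(\cdot\mid Y)\|\Pi\}=\E(\imath_n\mid Y)$.
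\end{proof}

The realized information gain thus has a random leading constant, determined by the spectrum at the true parameter. In a linear experiment that constant is deterministic.

\subsection{A polynomial remainder}

\begin{theorem}[Rate of linearization]\label{thm:rate}
Suppose that, for some $0<h\le1$ and all $x\in\B$ and $\delta>0$,
\[
\|G-G'(x)\|_{u,B(x,\delta)}\le K\delta^he^{K(\|x\|+\delta)}.
\]
Then, with $\alpha'=\alpha/\{1+\alpha h(2\tau-1)\}<\alpha$,
\[
2I(\theta;Y)=\E\sum_j\log\{1+na_j(\theta)\}+O\bigl(n^{(\alpha+\alpha')/2}\bigr).
\]
\end{theorem}

\begin{proof}
The hypothesis at $x=0$ implies (A2), because $\|\theta\|$ has all exponential moments. Let $k=\lceil n^{\alpha'}\rceil$ and $q=k^{1/2-\tau}$, and let $\hat\theta$ be a nearest point of $\mathcal C_k$ to $\theta$. Put
\[
D=1+\lfloor\|\theta-\hat\theta\|/q\rfloor,\qquad J=(\hat\theta,D),\qquad A=G'(\hat\theta),\qquad O_J=B(\hat\theta,Dq).
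\]
Since $\|\theta-\hat\theta\|\le\|\theta\|$, we may take $\gamma_J=K(Dq)^he^{K(\|\hat\theta\|+Dq)}\le K(Dq)^he^{K\|\theta\|}$. Lemma~\ref{lem:code} and Cauchy--Schwarz give $H(J)=O(k)$ and $\E\gamma_J^4=O(q^{4h})$. The choice of $k$ ensures $(q^{2h}n)^\alpha\le k$. Both bounds in Lemma~\ref{lem:piecewise} are therefore $O(k)$. In particular, $\overline\I(n)=\E\lambda_n(\hat\theta)/2=O(n^\alpha)$.

It remains to compare $\I_{A\theta}$ with $\overline\I$. Fix $x$ with $p_x=\Pr(\hat\theta=x)>0$, and let $Z=G'(x)\theta+n^{-1/2}\varepsilon$. Then
\[
I(\xi;Z\mid\hat\theta=x)=\E\{\imath_{G'(x)\theta}(n)\mid\hat\theta=x\}-\KL(P_{Z\mid\hat\theta=x}\|P_Z),
\]
and the divergence lies in $[0,\log(1/p_x)]$. By \eqref{eq:mgf} and Jensen's inequality, the conditional expectation differs from $\lambda_n(x)/2$ by at most $s\lambda_n(x)+s^{-1}\log(1/p_x)$, for $0<s\le1/2$. Conditioning on $\hat\theta$ changes $\I_{A\theta}(n)$ by at most $H(\hat\theta)\le k$. Averaging over $x$ gives
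\[
|\I_{A\theta}(n)-\overline\I(n)|\le Ksn^\alpha+(2+s^{-1})k.
\]
For large $n$ take $s=(k/n^\alpha)^{1/2}$. This error, and the two errors from Lemma~\ref{lem:piecewise} after removing square roots, are all $O(\sqrt{kn^\alpha})$.
\end{proof}

\section{Nonlinear inverse problems on the torus}\label{sec:examples}

Let $\T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry Lebesgue measure, and observe $G(\theta)$ in white noise on $L^2(\T^d)$. Take the Gaussian prior with covariance $(1-\Delta)^{-r}$, $r>d/2$, so that $T=(1-\Delta)^{-r/2}$. For $0\le\beta<r-d/2$ this prior lives on the closure $\B$ of the smooth functions in the H\"older space $C^\beta$.

\subsection{Pseudodifferential linearizations}

We use two classical facts. The embeddings $H^r\to C^\beta$ and $C^b\to L^2$ have entropy numbers $O(m^{-(r-\beta)/d})$ and $O(m^{-b/d})$, respectively \citep[Chapter~3]{edmunds}. Also, a classical pseudodifferential operator $S$ of order $-b<0$ with principal symbol $p$, elliptic or not, satisfies the Weyl law
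\begin{equation}\label{eq:weyl}
\lim_{j\to\infty}j\,s_j(S)^{d/b}=\frac1{d(2\pi)^d}\int_{\T^d}\int_{S^{d-1}}|p(z,\omega)|^{d/b}\,d\omega\,dz;
\end{equation}
see \citet{birman} and \citet{ponge}.

\begin{proposition}[The constant as a symbol integral]\label{prop:symbol}
Let $\kappa\ge0$, and let $G:\B\to C^{\beta+\kappa}$ be $C^1$ with $\|G'(x)\|\le Ke^{K\|x\|}$. Suppose that, for smooth $x$, $G'(x)$ is a classical pseudodifferential operator of order $-\kappa$ with principal symbol $p_x$. Put $\alpha=d/(2r+2\kappa)$. Then
\[
C(x)=\frac1{d(2\pi)^d}\int_{\T^d}\int_{S^{d-1}}|p_x(z,\omega)|^{2\alpha}\,d\omega\,dz
\]
extends continuously to $\B$, all conclusions of Theorem~\ref{thm:path} hold, and
\[
2n^{-\alpha}I(\theta;Y)\longrightarrow\pi\csc(\pi\alpha)\,\E C(\theta).
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:calculus}, $G$ satisfies (A1) and (A2) as a map into $L^2$, with $u=(\beta+\kappa)/d$. Condition \eqref{eq:poly} holds with $\tau=(r-\beta)/d$, which gives the stated $\alpha$.

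Let $\overline c(S)$ and $\underline c(S)$ be the upper and lower limits of $j^{1/(2\alpha)}s_j(S)$. The inequality $s_{i+j-1}(S+S')\le s_i(S)+s_j(S')$ gives, for $0<\delta<1$ and $c$ equal to either $\overline c$ or $\underline c$,
\[
c(S+S')\le(1-\delta)^{-1/(2\alpha)}c(S)+\delta^{-1/(2\alpha)}\overline c(S').
\]
Together with \eqref{eq:singular} and the continuity of $G'$, this shows that $\overline c\{G'(x)T\}$ and $\underline c\{G'(x)T\}$ are continuous in $x$. By \eqref{eq:weyl}, both equal $C(x)^{1/(2\alpha)}$ on the dense set of smooth functions. They therefore agree everywhere, which defines the extension and gives $t^\alpha N_x(t)\to C(x)$ for every $x$. As in the proof of Theorem~\ref{thm:path}, dominated convergence gives $n^{-\alpha}\E\lambda_n(\theta)\to\pi\csc(\pi\alpha)\E C(\theta)$. Apply Theorems~\ref{thm:main} and~\ref{thm:path}.
\end{proof}

For example, take $G(x)=\phi\circ x$ and $\beta=\kappa=0$, with $\phi$ smooth and $|\phi'(t)|\le Ke^{K|t|}$. Noninjective links such as $t^2$ and $\cos t$ are allowed. By stationarity, $\E C(\theta)=v_d\,\E|\phi'(\theta(0))|^{2\alpha}$, where $v_d$ is the volume of the unit ball. Averaging the Fisher operator before taking its spectrum would give $v_d\{\E\phi'(\theta(0))^2\}^\alpha$, which is strictly larger unless $|\phi'|$ is constant. The order of averaging in Theorem~\ref{thm:counting} thus affects the leading term.

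\subsection{Darcy flow}

Let $g\ne0$ be smooth with mean zero, and let $G(x)=w_x$ be the mean-zero solution of
\[
-\nabla\cdot(e^x\nabla w_x)=g\qquad\text{on }\T^d.
\]

\begin{corollary}[Information growth in Darcy flow]\label{cor:darcy}
For every $r>d/2$, all three asymptotics of Theorem~\ref{thm:counting} hold with $L=1$, $\alpha=d/(2r+2)$ and
\[
C=\frac1{d(2\pi)^d}\int_{S^{d-1}}|\omega_1|^{2\alpha}\,d\omega\ \ \E\int_{\T^d}|\nabla w_\theta(z)|^{2\alpha}\,dz\ \in(0,\infty).
\]
\end{corollary}

\begin{proof}
Fix $0<\beta<\min(1,r-d/2)$. Let $S_xf$ be the mean-zero weak solution of $-\nabla\cdot(e^x\nabla w)=\nabla\cdot f$. The energy estimate gives $\|S_xf\|_{L^2}\le Ke^{\|x\|}\|f\|_{L^2}$.

On the unit ball, for coefficients with fixed ellipticity and $C^\beta$ bounds, the interior Schauder estimate bounds the $C^{1+\beta}$ norm of $w$ on the ball of radius $1/2$ by $K(\|w\|_{L^2}+\|f\|_{C^\beta})$ \citep[Sections~8.6 and~8.11]{gilbarg}. On a ball of radius $(1+\|x\|)^{-1/\beta}$ about $z$, divide the equation by $e^{x(z)}$ and rescale. The new coefficient lies in $[e^{-1},e]$ and has H\"older seminorm at most $e$. Undoing the scaling gives
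\[
\|S_x\|_{C^\beta\to C^{1+\beta}}\le Ke^{K\|x\|}.
\]

Write $g=\nabla\cdot f_0$ with $f_0$ smooth, so that $G(x)=S_xf_0$. The identity
\[
S_yf-S_xf=S_y\{(e^y-e^x)\nabla S_xf\}
\]
shows that $x\mapsto S_x$ is locally Lipschitz. It follows that $G:\B\to C^{1+\beta}$ is $C^1$, with $G'(x)h=S_x(he^x\nabla w_x)$ and the required exponential bound. For smooth $x$, this derivative is a classical operator of order $-1$ whose principal symbol on the unit sphere is $i\,\omega\cdot\nabla w_x(z)$. Proposition~\ref{prop:symbol} gives the stated constant. It is positive because $g\ne0$ forces $w_x$ to be nonconstant. Theorem~\ref{thm:counting} gives the other two asymptotics.
\end{proof}

The symbol vanishes in directions orthogonal to $\nabla w_x$, and $w_x$ has critical points. Neither degeneracy requires an additional assumption.

\section{Non-Gaussian series priors}\label{sec:series}

Suppose now that the $\xi_j$ are identically distributed, and write $e(t)=\mmse_{\xi_1}(t)$. One has $0<e(t)\le1/(1+t)$, with strict inequality for $t>0$ unless $\xi_1$ is normal \citep{guowu}. The counting function still determines the order of information, while the constant also depends on the coefficient law.

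\begin{proposition}[Spectral bounds for series priors]\label{prop:series}
Assume (A1), (A2), $\varphi(n)=O\{n^\alpha L(n)\}$ and $N(t)\sim Ct^{-\alpha}L(1/t)$, with $C>0$ and $0<\alpha<1$. Then
\[
C\int_0^\infty t^{-\alpha}e(t)\,dt
\le\liminf_n\frac{2I(\theta;Y)}{n^\alpha L(n)}
\le\limsup_n\frac{2I(\theta;Y)}{n^\alpha L(n)}
\le C\pi\csc(\pi\alpha).
\]
If the vectors $G'(x)\psi_j$, $j\ge1$, are orthogonal for $\Pi$-almost every $x$, the limit exists and equals the lower bound.
\end{proposition}

\begin{proof}
We claim that, for every $x$,
\begin{equation}\label{eq:series}
\int_0^\infty N_x(t/n)e(t)\,dt\le\lambda_n(x)\le\int_0^\infty\frac{N_x(t/n)}{1+t}\,dt.
\end{equation}
The upper bound is the Gaussian capacity bound in singular coordinates. The lower bound uses monotonicity in the matrix signal-to-noise ratio, as in \citet{reeves}. Condition on all coefficients after the $k$th, which can only lower the information. Let $S$ consist of the first $k$ columns of $G'(x)T$, let $\xi'=(\xi_1,\ldots,\xi_k)$, and put $Q=nS^*S$.

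Let $Q_t$ be $Q$ with its eigenvalues truncated at $t$, and let $P_t$ project onto the eigenvectors with eigenvalue greater than $t$. Between eigenvalues, increasing $t$ amounts to adding an independent observation of $P_t\xi'$. By \eqref{eq:immse} applied conditionally, the derivative of $2I(\xi';Q_t^{1/2}\xi'+\varepsilon)$ is the Bayes risk for $P_t\xi'$ in that experiment. Since $Q_t\preceq tI_k$, this risk is at least the risk given $\sqrt t\,\xi'+\varepsilon$, which is $e(t)\operatorname{rank}P_t$. Integrate over $t$ and let $k\to\infty$. The singular values of $S$ increase to those of $G'(x)T$, proving \eqref{eq:series}. Orthogonal columns give independent scalar experiments, and hence equality on the left.

Average \eqref{eq:series} over the prior and divide by $n^\alpha L(n)$. The right side tends to $C\int_0^\infty t^{-\alpha}(1+t)^{-1}dt$, as shown in the proof of Theorem~\ref{thm:counting}. Its integrand dominates that of the left side, so generalized dominated convergence gives the limit $C\int_0^\infty t^{-\alpha}e(t)\,dt$ there. Apply Theorem~\ref{thm:main}.
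\end{proof}

In particular, among identically distributed coefficient laws, only the normal law yields the constant in \eqref{eq:law} for all forward maps.

\section{Open problems and future directions}\label{sec:open}

Exponentially decaying spectra fail \eqref{eq:PI}, and Theorem~\ref{thm:necessary} shows that one continuous derivative is then insufficient. It would be useful to know which analytic forward maps admit an exact spectral law in that regime.

For non-Gaussian priors, Theorem~\ref{thm:main} reduces the problem to linear experiments, but Proposition~\ref{prop:series} identifies the constant only when the columns are orthogonal. Wavelet priors combined with elliptic solution operators are a natural next case.

Finally, we do not claim that the exponent in Theorem~\ref{thm:rate} is optimal. A second term in the expansion could show how curvature and noninjectivity of the forward map, which do not appear in the leading term, affect the information.

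\end{document}
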